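# Consensus in the Heterogeneous Deffuant-Weisbuch Model with Small Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heterogeneous Deffuant-Weisbuch (DW) model is known to converge. From independent uniform opinions on $[0,1]$, it reaches consensus almost surely exactly when the largest confidence bound $R$ is at least $1$. This paper studies the probability of consensus when $R<1$.

Suppose the weighting factor satisfies $\mu\le 1/2$ and $R>\mu/(2-\mu)$. We construct confidence bounds with maximum $R$, independent of the initial opinions, for which all $n$ agents reach consensus with probability tending to $1$. For $\mu=1/2$ this covers every $R>1/3$, below the critical value $1/2$ observed for equal bounds. It covers any given $R>0$ once $\mu$ is small. We also show, for all $\mu,R\in(0,1)$, that $k$ agents with small and widely separated bounds bring the consensus probability exponentially close, in $k$, to a positive number given by the Dickman function. In both results the smaller bounds depend on $n$ and are extremely small.

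## 1 Introduction

In the bounded-confidence model of Deffuant et al. (2000) and Weisbuch et al. (2002), agents meet in random pairs, and an agent moves toward its partner only if their opinions differ by at most its confidence bound. A central question is how much confidence a large population needs in order to agree.

For equal bounds and uniform initial opinions, simulations locate a sharp threshold for complete consensus at $1/2$ (Fortunato, 2004). On the integer line this value was proved by Lanchier (2012) and Häggström (2012), and it does not depend on the weighting factor. Gómez-Serrano et al. (2012) give sufficient conditions for consensus in the mean-field limit. Lanchier and Li (2020) give a lower bound on the consensus probability that is uniform in the population size; on $[0,1]$ it needs a confidence bound above $1/2$. These proofs use the symmetry of the interactions, which unequal bounds destroy.

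For unequal bounds, Chen et al. (2019) proved convergence when the weighting factor is at least $1/2$, and Chen et al. (2024) removed this restriction. The first paper also shows that consensus from random opinions is almost sure if and only if the largest bound is at least $1$. For smaller bounds it leaves the consensus probability open and estimates it by simulation. Lorenz (2010) found numerically that two bounds, each too small to produce a dominant cluster alone, can produce one when mixed, although small extremist clusters survive in his examples. Lorenz and Urbig (2007) enforce consensus at small bounds by choosing who meets. We know of no earlier proof that, under random meetings, a large population with all bounds below $1/2$ reaches complete consensus with probability bounded away from zero.

This paper shows that the probability can even tend to $1$, provided that $\mu\le1/2$ and the largest bound exceeds $\mu/(2-\mu)$. Hence the heterogeneous model has no positive critical bound valid for all weighting factors. For arbitrary parameters we also compute the consensus probability in a limit of widely separated bounds, and find that it is always positive.

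Section 2 states the model and the results, Section 3 proves them, and Section 4 concludes. One estimate is proved in Appendix A.

## 2 The heterogeneous DW model and our main consensus results

There are $n\ge3$ agents with opinions $x_i(t)\in[0,1]$ and confidence bounds
$$R:=r_1\ge r_2\ge\cdots\ge r_n>0 .$$
Let $\mu\in(0,1)$ be the weighting factor and put $\lambda:=1-\mu$. At each time a pair $\{i,j\}$ is drawn uniformly and independently. Agent $i$ updates by
$$x_i(t+1)=x_i(t)+\mu\,\mathbf 1_{\{|x_j(t)-x_i(t)|\le r_i\}}\,\big(x_j(t)-x_i(t)\big),\tag{1}$$
agent $j$ does likewise with $r_j$, and nobody else changes. We say that $i$ *moves* when the indicator equals $1$. *Consensus* means that all $n$ opinions converge to one value.

We use the following theorem (Chen et al., 2024, Theorem 1): from any initial state, $x(t)$ converges almost surely (a.s.) to a limit $x^*$ such that $x_i^*=x_j^*$ or $|x_i^*-x_j^*|\ge\max\{r_i,r_j\}$ for all $i,j$. Taking $i=1$ shows that
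$$\text{consensus is a.s. once }\max_i x_i-\min_i x_i<R.\tag{2}$$
In the other direction, a gap longer than $R$ between consecutive opinions never closes.

Call an initial state *$\zeta$-uniform* if $x_3(0),\dots,x_n(0)$ are distinct, their convex hull contains $x_1(0)$ and $x_2(0)$, and for every $z\in[0,1]$ the fraction of them in $[0,z]$ is within $\zeta$ of $z$.

**Theorem 1 (Consensus with small confidence bounds).** *Let $0<\mu\le1/2$ and $\mu/(2-\mu)<R<1$. There is $\zeta>0$ with the following property. For every $n$ and every $\zeta$-uniform initial state, the model (1) with*
$$r_1=R,\qquad r_2=r,\qquad r_3=\dots=r_n=\exp(-r^{-3})\tag{3}$$
*reaches consensus with probability tending to $1$ as $r\to0$.*

**Corollary 2 (Large populations).** *Let $\mu$ and $R$ be as in Theorem 1, and let the initial opinions be independent and uniform on $[0,1]$. There are numbers $r=r(n)>0$ such that, with the bounds (3), the probability of consensus tends to $1$ as $n\to\infty$.*

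The probability cannot equal $1$, since with positive probability the initial state has a gap longer than $R$.

For the second result, let $\varrho$ be the function of Dickman (1930), defined by $\varrho=1$ on $[0,1]$ and $u\varrho(u)=\int_{u-1}^u\varrho(v)\,dv$ for $u>1$. It is positive. Put
$$p(R):=\int_0^1\varrho\Big(\frac xR\Big)\varrho\Big(\frac{1-x}R\Big)\,dx>0 .$$
For $1/2\le R\le1$ this equals $3-2R+2\log R$.

**Theorem 3 (Consensus probability for separated bounds).** *Let $\mu,R\in(0,1)$ and $1\le k<n$. Fix any bounds $R=r_1\ge\dots\ge r_{n-k}>0$, and let the initial opinions be independent and uniform on $[0,1]$. Let the other $k$ bounds tend to zero in turn: first $r_n$, then $r_{n-1}$, and so on. The iterated lower and upper limits of the consensus probability both lie within $(k+1+1/R)(1-R)^k$ of $p(R)$.*

The error does not depend on $n$. Thus, even if all but $k$ agents share the bound $R$, the consensus probability can be close to a continuous curve with no jump at $1/2$.

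**Remark 4.** These are results about strongly heterogeneous populations. The small bounds depend on $n$, and the convergence times are enormous. We make no claim about moderate ratios between the bounds, and we do not claim that $\mu/(2-\mu)$ is optimal.

## 3 Proof of consensus results

Sections 3.1–3.4 prove Theorem 1. We call agent $2$ the *mediator* and agents $3,\dots,n$ the *anchors*.

The mechanism is as follows. Agent $1$ almost never lands close enough to an anchor to move it. The mediator can get close enough, but only if agent $1$ leaves it undisturbed for a very long time. Agent $1$ comes within $r$ of an interior point with frequency about $r$ or more, and within $O(r)$ of an end of the opinion range with much smaller frequency. So the outermost anchors are overwhelmingly more mobile than the others. They advance, while the interior stays still and keeps the population connected.

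Our lower bounds on probabilities use the method of Chen (2017) and Chen et al. (2019): a sequence of meetings designed as a control input also occurs at random with positive probability.

### 3.1 Regular states and control algorithms

The hypothesis on $R$ says that $\frac{1-R}2(\lambda^{-1}-1)<R$. Fix $1<d<s<s_0<2$ and $0<\eta\le R/32$ such that
$$\Big(\frac{1-R}2+3\eta\Big)(\lambda^{-s_0}-1)<R-5\eta .\tag{4}$$
A constant is *universal* if it depends only on $\mu$, $R$ and these choices. We take $\zeta$ to be a small universal constant. This makes $K:=n-2\ge1/(2\zeta)$ large.

Now fix $n$ and the initial state, and let $r$ be sufficiently small. Other constants $c,C>0$ may depend on $n$ but not on $r$. Put
$$\Lambda=r^{-3},\quad \varepsilon=e^{-\Lambda},\quad \ell=\lceil\log(1/r)\rceil,\quad \beta=\ell^{-7},\quad \tau=\lceil\varepsilon^{-1/10}\rceil .$$

Write $w=x_1$ and $f=x_2$. Let $y_1,\dots,y_K$ be the anchors' opinions, numbered in increasing initial order, and let $a$ and $b$ be the smallest and largest of all opinions. Then $a$ never decreases and $b$ never increases. The *core* is the set of anchors whose initial opinion lies in $[a+\eta,b-\eta]$. Put $D_i=y_{i+1}-y_i-r$ for $1\le i<K$, and $D_0=D_K=0$. A state is *regular* if:

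- **(R1)** $b-a\ge R$;
- **(R2)** $D_i\ge\varepsilon^{1/3}$ for $1\le i<K$;
- **(R3)** every core anchor is within $r$ of its initial opinion;
- **(R4)** $y_1-a\le\varepsilon^{1/2}$ and $b-y_K\le\varepsilon^{1/2}$.

Meetings of two anchors have no effect while the gaps exceed $\varepsilon$, so we delete them. A *step* then selects one of $M=2K+1$ pairs, and a prescribed sequence of $m$ steps has probability $M^{-m}$. An *epoch* consists of $\tau$ steps.

Until Section 3.4, and in Appendix A, we consider an epoch that starts in a regular state. The quantities $a,b,D_i$, the core, and the anchor positions $\bar y_k$ refer to its start. In Lemmas 6–11, time $0$ is any stopping time in the epoch, probabilities are conditional on the past, and the process may run for $\tau$ further steps. Throughout, each anchor stays within $\varepsilon^{0.8}$ of $\bar y_k$.

The anchors keep their order, so (R3) gives
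$$\Big|\tfrac1K\#\{k:y_k\le z\}-z\Big|\le2\zeta\qquad\text{for }z\in[a+2\eta,b-2\eta].\tag{5}$$
In particular, consecutive anchors are less than $3\eta$ apart, and every point of $[a,b]$ has at least $RK/10$ anchors within distance $R/2$.

We name three kinds of steps:

- a *kick* is a meeting $\{1,2\}$ with $|w-f|\le r$;
- a *pull* is a meeting of the mediator with an anchor within distance $r$, and it is *two-sided* if two anchors are within that distance;
- a *touch* is a meeting of agent $1$ with an anchor within distance $\varepsilon$.

By (R2) and $\mu\le1/2$, a pull never carries the mediator across an anchor. Until the next kick, all pulls involve the (at most two) anchors adjacent to its present position. By symmetry, given the past, the next pull is two-sided and in a prescribed direction with probability at most $1/2$.

**Lemma 5 (Counting rare events).** *Let $E_1,\dots,E_T$ be adapted events with $\mathbb P(E_t\mid\mathcal F_{t-g})\le q$. For any integer $B\ge8Tq$, more than $gB$ of them occur with probability at most $ge^{-B}$.*

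*Proof.* Some residue class modulo $g$ must contain $B$ occurrences. For each class this has probability at most $\binom TBq^B\le(eTq/B)^B\le e^{-B}$. ∎

**Lemma 6 (Control algorithms).**

*(i) For $z\in[\bar y_1,\bar y_K]$ and $r/10\le\rho\le1$, some nonempty sequence of at most $C\log(2/\rho)$ moves toward anchors brings agent $1$ within $\rho$ of $z$.*

*(ii) For $i<K$, some sequence of at most $C\ell/r$ steps brings the mediator into $[\bar y_i+r/4,\bar y_i+3r/4]$.*

*Proof.* Put $\phi_k(x)=\lambda x+\mu\bar y_k$, and let $z\in I=[\bar y_j,\bar y_{j+1}]$. Boundedly many moves bring agent $1$ within $R/2$ of $I$. Since $\lambda\ge1/2$, we have $\phi_j(I)\cup\phi_{j+1}(I)=I$. So for every $m$, some composition of $m$ of these two maps sends a point of $I$ to $z$. The corresponding meetings bring agent $1$ within $\lambda^m+\varepsilon^{0.8}$ of $z$. This proves (i).

For (ii), place agent $1$ within $r/10$ of $f\pm0.7r$, on the side of the target, and apply a kick. The mediator advances by between $0.6\mu r$ and $0.4r$. Repeat. ∎

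### 3.2 Motion of the open-minded agent

The first estimate adapts the backward iteration commonly used for self-similar measures.

Consider $m$ consecutive steps. Their *pattern* records which of them involve the mediator, and with whom. The other steps are *free*: given the pattern, agent $1$ meets independent uniform anchors in them. Cut the steps into groups of $k_0=\lceil8/(\mu R)\rceil$, and let $\nu$ be the number of complete groups that are entirely free.

Give each partner of agent $1$ a nominal position $y$. This is $\bar y_k$ for anchor $k$, and a prescribed number, depending on the step, for the mediator. A *loose path* is a sequence $w_0,\dots,w_m$ in $[a-\eta,b+\eta]$ that is constant at steps not involving agent $1$, and at every other step satisfies one of
$$w_t=w_{t-1},\quad |w_t-y|\ge(1-\mu/3)R;$$
$$|w_t-\lambda w_{t-1}-\mu y|\le8^{-m},\quad |w_t-y|\le(1-2\mu/3)R .$$

**Lemma 7 (Stretches without kicks).** *There are universal $C_0$ and $\theta_0,\theta<1$ such that the following hold.*

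*(i) Given the pattern and the nominal positions, the probability that some loose path ends in a given interval of length $4\cdot8^{-m}$ is at most $C_0\theta_0^{\nu}$.*

*(ii) For $m\le1/r$, $|\chi|\le e^{1/r}$ and any $z$,*
$$\mathbb P\big(\text{no kick in steps }1,\dots,m,\ \ |w_m+\chi f_m-z|\le8^{-m}\big)\le C_0\theta^m .$$

*Proof.* (i) We may assume that $m$ is large. Let $I_m$ be the given interval. If $I_t$ contains a point within $(1-2\mu/3)R$ of the partner $y$ of step $t$, put
$$I_{t-1}=\lambda^{-1}\big(I_t+[-8^{-m},8^{-m}]-\mu y\big).$$
Otherwise put $I_{t-1}=I_t$. All lengths are at most $8\cdot4^{-m}<\mu R/3$, so only one alternative is possible at each step. Hence a loose path ending in $I_m$ has $w_t\in I_t$ for all $t$.

Suppose the centre $z$ of $I_t$ lies in $[(a+b)/2,\,b+R/16]$. By (5), a free step has $y\in[z-R/4,z-R/8]$ with probability at least $R/10$, and then the centre moves right by at least $\mu R/8$. The left half is symmetric. So each free group produces an interval disjoint from $[a-\eta,b+\eta]$ with conditional probability at least $(R/10)^{k_0}=:1-\theta_0$.

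(ii) Let $\nu'$ count the mediator's meetings with its adjacent anchors. Without kicks, its path is determined up to $\varepsilon^{0.8}$ by which of these meetings are pulls. For the correct one of these $2^{\nu'}$ choices, agent $1$ follows a loose path ending in a specified interval. The probability is therefore at most $C_0\mathbb E[2^{\nu'}\theta_0^\nu]$. Each group contributes an independent factor with mean at most
$$(1+2/M)^{k_0}-(1-\theta_0)3^{-k_0}.$$
For small $\zeta$ this is below a universal constant less than $1$. ∎

**Lemma 8 (Kicks are rare).** *There is a universal $\gamma\in(0,1)$ such that the first $r^{-\gamma}$ steps contain a kick with probability at most $1/4$. For $u\le r^{-\gamma}$, step $u$ is a kick with probability at most $\theta^{u/2}+r^\gamma$.*

*Proof.* Let $\sigma$ be the time of the first kick, and $m_r=\lfloor\log_8(1/r)\rfloor$. Lemma 7(ii), with $\chi=-1$ and $z=0$, gives
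$$\mathbb P(\sigma=u)\le C_0M^{-1}\theta^{\min\{u-1,m_r\}}.$$
Choose $\gamma$ with $\theta^{m_r}\le r^{3\gamma}$. Since $M$ is large, the first claim follows, and also $\mathbb E[\theta^{-\sigma/2};\sigma\le m_r]\le1/2$.

Hence step $u$ is a kick, with all waiting times for kicks so far at most $m_r$, with probability at most $\theta^{u/2}\sum_{j\ge1}2^{-j}$. The probability that some kick up to step $u$ follows a longer wait is at most $uC_0\theta^{m_r}\le r^\gamma$. ∎

The next lemma reaches much finer scales and allows kicks. Its proof is in Appendix A.

**Lemma 9 (Accidental coincidences).** *There is $T_0\le r^{-C}$ such that, for $1/r\le L\le\Lambda/2$, $\chi\in\{\mu,1\}$, any $z$, and $t=2T_0$,*
$$\mathbb P\big(|\chi w_t+(1-\chi)f_t-z|\le e^{-L}\big)\le e^{-\beta L}.$$

With $\chi=\mu$, this controls the mediator's position just after a kick. We now compare the interior with the ends.

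**Lemma 10 (Interior points are visited often).** *For $z\in[a+\eta/2,b-\eta/2]$, agent $1$ comes within $r$ of $z$ in the first $C\ell$ steps with probability at least $r^d$.*

*Proof.* Let $J$ be the interval of length $R/8$ centred at $(a+b)/2$. If $z$ is left of $J$, some anchor $k$ lies to its left at distance between $\eta/4$ and $R/8$. Replacing $z$ by $\phi_k^{-1}(z)$ moves it right by between $\mu\eta/4$ and $R/8$. The other side is symmetric. So boundedly many prescribed moves lead from some point of $J$ to $z$. It suffices to prove a bound $cr^{d_1}$ for $z\in J$, where $1<d_1<d$.

For small $\rho>0$ and $x\in[a,b]$, define
$$P(x,k)=\frac{\mathbf 1_{\{|x-\bar y_k|\le R-\rho\}}}{1+\#\{j:|x-\bar y_j|\le R+\rho\}} .$$
Consider the chain that jumps from $x$ to $\phi_k(x)$ with probability $P(x,k)$ and is otherwise killed. Put $g_0=\mathbf 1_J$ and
$$g_{j+1}(z)=\sum_kP(\phi_k^{-1}z,k)\,g_j(\phi_k^{-1}z).$$
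These functions vanish outside $[a,b]$. The number $g_j(z)$ is the total weight of the $j$-step paths from points of $J$ to $z$. Also, $\lambda^{-j}g_j$ is the density of the chain started from Lebesgue measure on $J$.

The denominator of $P$ is at least $RK/10$ and has total variation at most $2K$. So the supremum and variation of $P(\cdot,k)$ are at most a universal multiple of $1/K$. By induction, those of $g_0,\dots,g_q$ are bounded by a constant $C_q$ independent of $n$ and $\rho$. Outside the $\rho$-neighbourhoods of the points $\bar y_k\pm R$, the killing probability is at most $10/(RK)$. Hence the mass lost in $q$ steps is at most $C_q(1/K+K\rho)$.

There are universal $q_0,c_0$ such that, from any point, the chain is within $\mu R/8$ of a given $z\in J$ after $q_0$ steps with probability at least $c_0$. Indeed, by (5) it can first use anchors at distance between $R/8$ and $R/4$ in the direction of $z$, and then anchors within $\mu R/16$ of $z$. So if at most half the mass is lost,
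$$\int_{|x-z|\le\mu R/8}g_{q-1}(x)\,dx\ge c_0\lambda^{q-1}R/16 .$$
Integration by parts against (5), as in Koksma's inequality, now gives
$$g_q(z)\ge\frac1{K+1}\sum_{|\bar y_k-z|\le R/8}g_{q-1}(\phi_k^{-1}z)\ge c_1\lambda^q-C_q\zeta ,$$
with $c_1$ universal. Choose $q$ large, then $\zeta$ small, and then $\rho$ small depending on $n$. We get $g_q\ge\lambda^{d_1q}\mathbf 1_J$, and so $g_N\ge\lambda^{d_1N}$ on $J$ for every multiple $N$ of $q$.

Take the least such $N$ with $\lambda^N\le r/2$. The paths to $z$ starting in some interval of length $\rho/4$ have total weight at least $cr^{d_1}$. Use Lemma 6 to bring agent $1$ within $\rho/8$ of the centre of that interval.

Whenever $|w-x|\le\rho/2$, wait until agent $1$ meets the mediator or an anchor counted in the denominator of $P(x,\cdot)$. It does not move before then, and it then moves toward $k$ with probability at least $P(x,k)$. The waiting time has mean at most $M$ and is independent of the partner. So agent $1$ follows each of our paths, within $2MN$ steps, with probability at least half its weight. These events are disjoint, and each ends within $r$ of $z$. ∎

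**Lemma 11 (The ends are visited rarely).** *If $a\le(1-R)/2$ and $t\ge C\ell$, then $\mathbb P(w_t\le a+4Kr)\le Cr^{s_0}$.*

*Proof.* Let $V=(w-a+r)^{-s_0}$. A step multiplies $V$ by at most $\lambda^{-s_0}$, so if $w>a+\eta$ the next value is at most $C$.

Suppose $w\le a+\eta$. Only the mediator and the anchors below $a+2\eta$ can increase $V$, and by (5) there are at most $(a+3\eta)K$ of them. At least $(R-5\eta)K$ anchors lie in $(a+2\eta,a+R-2\eta]$, and meeting one of these gives $V\le(2\mu\eta)^{-s_0}$.

By (4), in all cases $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-c)V_t+C$. Since $V_0\le r^{-s_0}$, we have $\mathbb EV_t\le C$ for $t\ge C\ell$. Apply Markov's inequality. ∎

### 3.3 Motion of the anchors

Let $\varepsilon\tau U_i^+$ and $\varepsilon\tau U_i^-$ be the total distances that anchor $i$ moves to the right and to the left during the epoch.

**Lemma 12 (Displacements in one epoch).** *Let $\Lambda r^s\le L\le\Lambda/\ell$. With probability at least $1-\varepsilon^2$, the following statements and their mirror images hold whenever the quantities are defined.*

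*(i) If $D_i\le e^{-L}$, then $U_i^+,U_{i+1}^-\le e^{-\beta L/3}$.*

*(ii) If $i$ is in the core, then $U_i^\pm\le\exp(-\Lambda r^d\ell^{-9})$.*

*(iii) If $D_i\ge e^{-L}$ and $L\ge\Lambda r^\gamma$, then $U_i^+\ge e^{-CL}$.*

*(iv) If $D_i\ge e^{-L}$, $a\le(1-R)/2$ and $\bar y_i\le a+2Kr$, then $U_i^+\ge e^{-CL}$.*

*(v) Condition (R4) holds at the end of the epoch.*

*Proof.* Cut the epoch into periods at all kicks and all touches of anchor $i$. Within a period the mediator stays on one side of $y_i$. Once it is within $\varepsilon$, it sees no other anchor, and each meeting multiplies $f-y_i$ by $1-2\mu$. So it moves anchor $i$ by at most $\varepsilon$ per period. Therefore
$$\tau U_i^+\le1+2\,\#\{\text{touches}\}+\#\{\text{productive kicks}\},\tag{6}$$
where a kick is *productive* if the mediator moves anchor $i$ to the right in the period that it starts.

We bound these counts by Lemma 5, always with $g\le r^{-C}$ and $\tau q\ge\varepsilon^{-1/20}$, counting the first $g$ indices in full. This gives at most $r^{-C}\tau q$ occurrences, except with probability $o(\varepsilon^2)$. For touches, Lemma 9 gives $q=e^{-\beta\Lambda/2}$.

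(i) For kicks that leave the mediator within $e^{-L/2}$ of $\bar y_i$, Lemma 9 gives $q=e^{-\beta L/2}$. When $i=K$, these include all productive kicks, by (R4).

Consider any other productive kick. A pull toward $i+1$ leaves $f-y_i\ge\mu r$. So some run of consecutive pulls toward $i$ reduces $f-y_i$ from at least $e^{-L/2}/2$ to at most $\varepsilon$. The pulls made from distance at least $2e^{-L}$ are two-sided, and there are at least $L/2$ of them because $\lambda\ge1/2$. A given pull starts such a run with conditional probability at most $2^{-L/2}\le e^{-\beta L/2}$. Apply Lemma 5 along the sequence of pulls, and then (6). The bound on $U_{i+1}^-$ is the mirror image.

(ii) Put $T=\lceil\beta\Lambda/10\rceil$. Suppose the mediator gets within $\varepsilon$ of $y_i$ at most $T$ steps after a productive kick. Inverting the pulls shows that the kick left it within $2^{T+2}\varepsilon^{0.8}\le\varepsilon^{1/2}$ of one of $3^{T+1}$ fixed points. For such kicks Lemma 9 gives $q=e^{-\beta\Lambda/4}$.

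Otherwise the mediator spends $T$ steps within $3r$ of $\bar y_i$ without a kick. Once agent $1$ is within $r$ of $\bar y_i$, boundedly many meetings $\{1,2\}$ would produce a kick. By Lemma 10, this case has conditional probability at most
$$(1-cr^d)^{\lfloor T/(C\ell)\rfloor}\le\exp(-c\Lambda r^d\ell^{-8}).$$
Now use (6).

(iii) and (iv). Put $H=\lfloor r^{-\gamma}\rfloor$ in (iii) and $H=\lfloor r^{-s}\rfloor$ in (iv). In both cases $\Lambda/H\le2L$. Also $\ell/r\le L$, since $s<2$. Consider the following attempt.

First apply Lemma 6(ii), and prescribe pulls toward $i$ until $f-y_i\le e^{-L}/2$. This takes at most $CL$ steps and leaves every other anchor out of the mediator's range.

Next let the process run until $f-y_i\le\varepsilon\Lambda^2$. Until this happens, each block of $H$ steps has, with conditional probability at least $1/2$, no kick and at least $H/(2M)$ pulls. This follows from Lemma 8 in case (iii). In case (iv), use Lemma 8 for the first $C\ell$ steps and Lemma 11 for the rest. After $j$ pulls within $C\Lambda$ steps we have $f-y_i\le\lambda^j+C\Lambda\varepsilon$. So with probability at least $2^{-C\Lambda/H}$, this phase ends without a kick in $C\Lambda$ steps. At its end $f-y_i\ge\varepsilon\Lambda^2/3$.

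Finally prescribe at most $C\ell$ further pulls, until anchor $i$ moves. It moves right by at least $\mu\lambda\varepsilon$.

An attempt lasts at most $C\Lambda$ steps and succeeds with conditional probability at least $e^{-CL}=\varepsilon^{o(1)}$. The Chernoff bound for successive attempts proves both claims.

(v) By Lemma 6, except with probability $o(\varepsilon^2)$, there is a time in the epoch at which $w,f\in[y_1,y_K]$. The opinion range never expands afterwards, and the anchors move by at most $\tau\varepsilon$. ∎

### 3.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* For $0\le j\le K$ put
$$L_j=\ell^{8(K-j)}\Lambda r^\gamma,\qquad L_j'=\ell^{8(K-j)}\Lambda r^s .$$
Then $\beta L_j=\ell L_{j+1}$, and likewise for $L'_j$. With probability $1-O(\varepsilon)$, Lemma 12 holds for all these values and their doubles, in each of the first $1/\varepsilon$ epochs that starts in a regular state. We work on this event.

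The initial state satisfies (R2)–(R4). We show by induction over epochs that these persist until (R1) fails, and that (R1) does fail. Lemma 12(v) takes care of (R4).

*Step 1: the gaps stay open.* We claim that $D_i\ge e^{-L_i}/2$ for every $1\le i<K$ such that anchor $i+1$ is not to the right of the core. This holds initially, and the set of such $i$ only shrinks. If $D_i>e^{-L_i}$, the claim survives the next epoch, since $D_i$ changes by at most $2\tau\varepsilon$.

Suppose $D_i\le e^{-L_i}$. By (R3), two core anchors are more than $2r$ apart, so $i$ lies to the left of the core. The claim therefore applies to $i+1$ and gives $D_{i+1}\ge e^{-2L_{i+1}}$. By Lemma 12(i) and (iii),
$$U_{i+1}^+\ge e^{-CL_{i+1}}>2e^{-\ell L_{i+1}/3}\ge U_{i+1}^-+U_i^+ .$$
So $D_i$ increases. The claim and its mirror image cover every gap and imply (R2).

*Step 2: the ends advance.* Define
$$u_i=y_i-(i-1)r-\frac12\sum_{j=1}^{i-1}e^{-L'_j},\qquad u=\min_iu_i .$$
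Consider an epoch starting with $a\le(1-R)/2$, and an index $i$ with $u_i\le u+3\tau\varepsilon$. Comparing $u_i$ with $u_1$, $u_{i+1}$ and $u_{i-1}$ gives
$$\bar y_i\le a+2Kr,\qquad D_i\ge e^{-2L'_i},\qquad D_{i-1}\le e^{-L'_{i-1}}.$$
By Lemma 12(i) and (iv),
$$U_i^+-U_i^-\ge e^{-CL_i'}-e^{-\ell L_i'/3}\ge e^{-L_0'}.$$
All other $u_i$ stay above $u+2\tau\varepsilon$. Hence $u$ increases by at least $\varepsilon\tau e^{-L_0'}$.

Since $|u|\le1$ and $a$ is monotone, the inequality $a\le(1-R)/2$ can hold only during the first $N^*=3e^{L_0'}/(\varepsilon\tau)$ regular epochs. The same is true of $b\ge(1+R)/2$. Condition (R1) implies one of these inequalities. So at most $N^*<1/\varepsilon$ successive epochs start in a regular state.

*Step 3: the core stays still.* An anchor now in the core has always been in it. By Lemma 12(ii), its total displacement is at most
$$6\exp\big(\ell^{8K}\Lambda r^s-\Lambda r^d\ell^{-9}\big).$$
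This is less than $r$ for small $r$, because $d<s$. So (R3) persists.

Thus (R1) is the first condition to fail, and (2) gives consensus. ∎

*Proof of Corollary 2.* The initial state is $\zeta$-uniform with probability $1-o(1)$ as $n\to\infty$. For each $n$, Theorem 1 and Fatou's lemma give $r(n)$ for which the consensus probability is at least this probability minus $1/n$. ∎

### 3.5 Frozen agents and the proof of Theorem 3

Now $\mu\in(0,1)$ is arbitrary, and the notation of Sections 3.1–3.4 is dropped. Call an agent *frozen* if its bound is $0$. Agent $1$ is not frozen, and $\rho$ denotes the least positive bound.

We use the conditional Borel–Cantelli lemma in this form: if controls of bounded length with some effect are available at infinitely many times, then a.s. they are carried out infinitely often. Two controls are needed. The first comes from Chen et al. (2019).

*Dragging.* Let $i,j$ be unfrozen, with $0<D=x_i-x_j\le r_i$. Let them meet until $j$ moves, which takes boundedly many steps. The last meeting occurs at distance at least $\min\{D,\lambda\rho\}$. So both agents end at least $\mu\lambda\min\{D,\lambda\rho\}$ to the right of the old $x_j$.

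*Lifting.* Fix $\theta>0$ and let $c>0$ be small enough. Suppose an unfrozen agent $i$ has $\theta\le x_i-z\le r_i$, and $[z,z+c]$ contains no frozen agent. Let $i$ drag the agents of $[z,z+c]$ one after another. If its height above $z$ is $h$ before a drag, both heights are at least $\mu\lambda\min\{h-c,\lambda\rho\}$ afterwards. So all agents involved end above $z+c$.

**Lemma 13 (Contraction or separation).** *Let the initial state have a density, and let $H$ be the convex hull of the frozen opinions. On the event that at some time all opinions are at distance less than $R$ from $H$, the following hold a.s.*

*(i) If all gaps between consecutive frozen opinions are shorter than $R$, then every opinion approaches $H$.*

*(ii) If one such gap $(a,b)$ has $R<b-a<2R$ and the others are shorter than $R$, then at some time two consecutive opinions differ by more than $R$.*

*Proof.* (i) Suppose the smallest opinion $z$ converges to a limit below $h=\min H$. Then eventually $h-R+\theta\le z\le h-\theta$ for some $\theta>0$. Agent $1$ can be led along the frozen agents to within $\theta/2$ of $h$, and lifting then raises $z$ by a fixed amount. This cannot happen infinitely often. The largest opinion is treated in the same way.

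(ii) Suppose no such gap ever appears. By symmetry, assume that $x_1\le a+R$ infinitely often.

*Step 1: for each $\theta>0$, $x_1\in[a+\theta,a+R]$ only finitely often.* We may take $\theta\le\mu R/2$. It suffices to open a gap from such a state by a bounded control. Let $u>0$ be small, with $a+R+u<b$.

A meeting with the frozen agent at $a$ puts $x_1$ in $[a+\lambda\theta,a+\lambda R]$. From there agent $1$ can drag any agent of $(a+R-u,a+R+u]$ left by at least $2u$. It then lies in $[a+\theta,a+R-u]$ itself. Repeat until that interval is empty.

Next, repeatedly bring agent $1$ into $[a,a+u/4]$ and let it drag an agent of $(a+u/2,a+R-u]$ to the left. After boundedly many steps, $(a+u/2,a+R+u]$ is empty. This is a gap longer than $R$.

*Step 2: two groups form.* One step from $x_1\le a+\lambda R$ cannot pass $a+R$. So Step 1 gives $\limsup x_1\le a$. Agent $1$ can then be led close to $a$ without moving anyone else. If another agent lay in $[a+\theta,a+R-\theta]$, one more meeting would put $x_1$ in $[a+\mu\theta/2,a+R]$. Hence for every $\theta>0$, the interval $[a+\theta,a+R-\theta]$ is eventually empty.

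For small $\theta$, an agent moving toward a partner across this interval would land inside it. So the groups on its two sides eventually stop interacting. The maximum of the left group tends to $a$. The minimum of the right group is eventually nondecreasing, and its limit must be $z^*:=a+R$.

*Step 3: this limit has probability zero.* Lifting would raise that minimum above $z^*$. So for each $\theta>0$, eventually no unfrozen agent satisfies
$$\theta\le x_i-z^*\le r_i-\theta .\tag{7}$$
Take $\theta$ small relative to $\rho$ and $b-z^*$. Let $Z$ be the set of agents within $\theta$ of $z^*$, none of which is frozen. A move by a member of $Z$ toward a right-group agent outside $Z$, or the reverse, would put the mover in the range (7).

Thus $Z$ is eventually a fixed nonempty set with only internal interactions. These are mutual, so its mean is constant. As $\theta$ can be decreased, this mean equals $z^*$.

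So at some finite time, an average of opinions minus $a$ equals $R$. This difference is one of countably many linear forms in $x(0)$, and each equals $R$ with probability zero. ∎

*Proof of Theorem 3.* Let $S_j=\{n-j+1,\dots,n\}$, and let $H_j$ be the convex hull of its initial opinions. Call $S_j$ *connected* if consecutive initial opinions in it differ by less than $R$. Let $\mathcal G$ be the event that the initial opinions of $S_k$ cut $[0,1]$ into intervals shorter than $R$. Then
$$\mathbb P(\mathcal G^c)\le(k+1)(1-R)^k.$$
Let $\mathcal E_j$ be the event that $\mathcal G$ holds and $S_j,\dots,S_k$ are all connected.

Let $\mathbb P_j$ refer to the model with $S_j$ frozen. In it, a.s. no distance ever equals a positive bound, by the same argument with linear forms. So when the bounds of $S_j$ tend to zero, trajectories on any finite time interval converge a.s. to those of the frozen model. Strict inequalities that hold at a finite time therefore carry over.

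Let $A_j$ be the event that all opinions approach $H_j$. Let $B_j$ be the event that at some time all are at distance less than $R$ from $H_j$. Lemma 13(i) gives $\mathbb P_k(\mathcal E_k\setminus A_k)=0$. On $\mathcal E_{j+1}$, the event $A_{j+1}$ implies $B_j$, so
$$\limsup_{r_{n-j}\to0}\mathbb P_j(\mathcal E_{j+1}\setminus B_j)\le\mathbb P_{j+1}(\mathcal E_{j+1}\setminus A_{j+1}).$$
On $\mathcal E_j\cap B_j$, Lemma 13(i) gives $A_j$. On $(\mathcal E_{j+1}\setminus\mathcal E_j)\cap B_j$, the set $S_j$ a.s. has exactly one gap longer than $R$, and it is shorter than $2R$. Lemma 13(ii) then gives a permanent gap.

By downward induction and (2), in the iterated limit consensus occurs on $\mathcal E_1$ and fails on $\mathcal G\setminus\mathcal E_1$. Both iterated limits are therefore within $\mathbb P(\mathcal G^c)$ of the probability $p_k$ that $S_1,\dots,S_k$ are all connected.

Equivalently, $p_k$ is the probability that in a sequence of $k$ independent uniform points, each point after the first is within $R$ of an earlier one. Let $p_\infty$ be the same probability for an infinite sequence. Then
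$$0\le p_k-p_\infty\le\sum_{j\ge k}(1-R)^j=(1-R)^k/R.$$

To compute $p_\infty$, let $\psi(u)$ be the corresponding probability on $[0,uR]$ when the first point is $0$. Clearly $\psi(u)=1$ for $u\le1$. For $u>1$, the next point must be some $vR$ with $v<1$, and afterwards only points to its right matter. Hence $u\psi(u)=\int_0^1\psi(u-v)\,dv$, which is Dickman's equation, and $\psi=\varrho$. Given the first point $x\in[0,1]$, its two sides are independent. So $p_\infty=p(R)$. ∎

## 4 Conclusions

A largest confidence bound below $1$ rules out almost sure consensus from uniform opinions, but it need not rule out consensus with high probability. For $\mu\le1/2$ and $R>\mu/(2-\mu)$, one open-minded agent and one mediator can unite an arbitrarily large, very closed-minded population. For all $\mu$ and $R$, a bounded number of agents with separated bounds keeps the consensus probability away from zero.

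The restriction on $R$ enters through Lemma 11. Anchors already collected at an end attract agent $1$, and they must not outweigh the anchors ahead of them. We do not know whether another choice of bounds gives probability tending to $1$ for $\mu=1/2$ and $R\le1/3$. The large-population limit for uniformly distributed bounds, the setting simulated by Chen et al. (2019), is also not covered by our results.

## Appendix A. The proof of Lemma 9

We use the notation of Sections 3.1–3.2 and put $\delta=e^{-\ell^2}$ and $\Delta=\delta^{0.9}$.

Replace the anchors by their nominal positions $\bar y_k$. Once we know who moves, each step acts on $(w,f)$ by an affine map. Its *linear part* is the identity or one of
$$\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\quad\begin{pmatrix}\lambda&\mu\\0&1\end{pmatrix},\quad\begin{pmatrix}\lambda&\mu\\\mu&\lambda\end{pmatrix}.$$
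These have $\ell_\infty$ operator norm at most $1$. So over $r^{-C}$ steps the replacement causes an error below $\varepsilon^{0.7}$, which all the tolerances below absorb.

The difficulty is that who moves depends on the state. We show that few decisions are close to a threshold, and take a union bound over those that are.

**Step 1: a coarse estimate.** *For every $A$ there is $G=O(\ell)$ with the following property. Let $\delta\le\delta_*\le\delta^{1/4}$, let $\Phi$ be a linear form in $(w,f)$ with coefficients in $[-1,1]$, and fix $z$. Outside an event of probability $r^A$, if $|\Phi(w_G,f_G)-z|\le\delta_*$, then for some time $v\le G$ the coefficient of $w_v$ in $\Phi(w_G,f_G)$ is less than $\delta_*^{1/2}$ in absolute value.*

Choose an integer $Q$ with $3\theta^Q\le e^{-A-1}$. Put $u_j=(2Q)^j\ell$ and $G=u_{J+1}$, and consider the stretches $(G-Qu_j,\,G-u_j]$ for $1\le j\le J$. By Lemma 8, given the past at time $G-u_{j+1}$, the $j$th stretch contains a kick with probability at most $r^{c_2}$, where $c_2$ is universal. So for a large constant $J$, some stretch has no kick, except with probability $r^A/2$.

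For the $j$th stretch, condition on the last $u_j$ pairs. There are at most $3^{u_j}$ possibilities for who moves in them. Each expresses $\Phi(w_G,f_G)$ as $\alpha w_v+\alpha'f_v+\alpha''$, with $v=G-u_j$. If $|\alpha|\ge\delta_*^{1/2}$, Lemma 7(ii) applies to the stretch, because $2\delta_*^{1/2}\le8^{-Qu_j}$. The total contribution is at most $\sum_jC_0(3\theta^Q)^{u_j}\le r^A/2$. This proves the claim, which remains true if $G$ is increased.

For $\Phi=w$ or $\Phi=\mu w+\lambda f$, the coefficient is always at least $\mu\lambda^G>\delta_*^{1/2}$. In these two cases we conclude that
$$\mathbb P\big(|\Phi(w_G,f_G)-z|\le\delta_*\big)\le r^A.\tag{A.1}$$

**Step 2: the window.** Cut the time before $t$ into blocks of $m=\lceil C_1\ell^2\rceil$ steps, numbered backward from $t$. Call the pattern of a block *typical* if $\nu\ge3^{-k_0}m/(2k_0)$ and it has at most $2m/M$ meetings $\{1,2\}$. This has probability $1-o(1)$. Choose the universal constant $C_1$ so that the bound of Lemma 7(i) is at most $\delta^4$ for typical patterns.

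Let $\kappa_i$ be the coefficient, in $\chi w_t+(1-\chi)f_t$, of the value of $w$ at the end of block $i$. Then $\kappa_1=\chi$ and $\kappa_{i+1}\ge\lambda^m\kappa_i$. Let $N$ be the first index with $\kappa_{N+1}<e^{-L/2}$. The *window* consists of blocks $1,\dots,N$.

By Lemma 6(i), any $C\ell$ steps contain, with conditional probability at least $r^C$, a move of agent $1$ toward an anchor followed at once by a kick. These two steps have a linear part of norm at most $1-\mu^2$. So for a suitable $T_0\le r^{-C}$, the window lies in $(t-T_0,t]$, except with probability $e^{-L}$.

Put $B=\lceil L\ell^{-6}\rceil$. Each count in Steps 3–5 holds except with probability $r^{-C}e^{-cB}$. Rare events are counted over the deterministic range $(t-T_0,t]$, using Lemma 5 with $q=1/T_0$. We take $A$ and $G/\ell$ large enough for this.

**Step 3: there are few episodes.** An *episode* starts at the first pull after a kick, or after time $t-T_0$, and ends at the next kick. Put $H=\lfloor r^{-\gamma}\rfloor$. Call an episode *long* if the $H$ steps after its start contain no kick, their first half contains $cH$ pulls, and their second half contains $cH$ moves of agent $1$ toward anchors.

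The mediator stays in range of an anchor throughout an episode. So by Lemma 8, each episode is long with conditional probability at least $1/2$. By the Chernoff bound, any $B$ successive episodes include at least $B/4$ long ones.

The $H$ steps of a long episode have a linear part of norm at most $2\lambda^{cH}$. Since $\kappa_N\ge e^{-L/2}$, at most $CL/H+2<B/4$ long episodes start in the window. Hence at most $B+1$ episodes meet the window.

**Step 4: there are few critical steps.** A step is *critical* if an agent $i\in\{1,2\}$ moves toward a partner at distance at least $r_i-2\Delta$. We show that the window contains at most $C\ell^2B$ critical steps.

*(a) Agent $1$ and an anchor.* Here $w$ is within $3\Delta$ of some $\bar y_k\pm R$. By (A.1) and Lemma 5, there are at most $GB$ such steps.

*(b) The mediator and an anchor.* The first $G$ pulls of each episode contribute at most $G(B+1)$ steps. Consider a later critical pull.

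A pull that is not two-sided leaves its anchor within $\lambda r$. By (R2), it leaves every other anchor farther than $r+c\varepsilon^{1/3}$. No critical pull can follow it in the same episode. So the preceding $G$ pulls were two-sided, between the same anchors $j$ and $j+1$, and they form a word in $\{j,j+1\}^G$.

Under the corresponding composition of $\phi_j$ and $\phi_{j+1}$, the preimage of $\bar y_j+r$ or of $\bar y_{j+1}-r$ must lie within $3\Delta\lambda^{-G}<r$ of $[\bar y_j,\bar y_{j+1}]$. In the backward iteration, a bounded run of the letter of the farther anchor sends any point permanently farther away than this. So the proportion of admissible words is at most $Ce^{-cG}$. Each word has conditional probability at most $2^{-G}$. Lemma 5, applied along the pulls, gives at most $GB$ such steps.

*(c) Agents $1$ and $2$.* Apply Step 1 to the preceding $G$ steps, with $\Phi=w-f$, $z\in\{\pm r,\pm R\}$ and $\delta_*=\delta^{0.8}$. Apart from $GB$ exceptions,
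$$w-f=\alpha w_v+\alpha'f_v+\alpha'',\qquad|\alpha|<\delta^{0.4},$$
for some time $v$ at most $G$ steps earlier. There must have been a kick since $v$, because otherwise $\alpha\ge\lambda^G$.

Suppose $\mu<1/2$. All the linear parts are invertible, so $|\alpha'|\ge r^C$. Thus $f_v$ is within $\delta^{1/3}$ of $(z-\alpha'')/\alpha'$. As the pairs and decisions of at most $G$ steps vary, these points form a fixed set $\mathcal P$ of size at most $r^{-C}$. Call a kick *special* if it leaves the mediator within $\delta^{1/3}$ of $\mathcal P$. The first kick after $v$ is then the first kick of the window, or the end of an episode, or the successor of a special kick.

Suppose $\mu=1/2$. After the most recent kick, $w$ and $f$ had a common value $X$. If there has been a pull since, an episode started in the last $G$ steps. If not, then $f=X$ still, and agent $1$ has since moved toward an anchor, because now $w\ne f$. The coefficient of $X$ in $f-w$ is then at least $2^{-G}$. So that kick was special, for a set $\mathcal P$ defined in the same way.

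By (A.1) with a larger $A$, and Lemma 5, there are at most $C\ell B$ special kicks. So each nonexceptional step of type (c) occurs within $G$ steps after one of $C\ell B$ marked times. This proves the count.

**Step 5: there are many separated good blocks.** A block is *good* if it has a typical pattern and no kick. By Lemma 8, this has conditional probability at least $1/2$. Group the blocks into batches of $\ell^2$. By Lemma 5, at most $B$ batches contain no good block.

Put $h=\ell^2m$. The sequence $\log(1/\kappa_i)$ increases by at most $m$ per block and first exceeds $L/2$ at $i=N+1$. For $1\le j\le L/(20h)-1$, take the last $i\le N$ at which it is at most $10jh$. On the next $3\ell^2$ blocks it lies in $(10jh,10jh+3h]$, and these blocks contain a whole batch.

Since $B=o(L/h)$, the window contains a set $S$ of $\lfloor L/(30h)\rfloor$ good blocks that is *separated*: their coefficients are at least $e^{-L/2}$, and any two differ by a factor at least $e^{7h}$.

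**Step 6: the union bound.** Fix a value of $N$, a set $O$ of at most $C\ell^2B$ steps, and a set $S$ of $\lfloor L/(30h)\rfloor$ blocks. There are at most $\exp(CL\ell^{-3})$ choices.

Define a *reference process*, started from the true $(w,f)$ at the beginning of block $N$ and driven by the same pairs. It uses the nominal anchors and follows rule (1), with two changes:

- When a distance is within $\Delta$ of the relevant bound, the agent moves if and only if the step belongs to $O$.
- At the end of block $i$, the opinion of agent $1$ is rounded down to $\delta\mathbb Z$. Let $\xi_i\in[0,\delta)$ be the amount removed.

Suppose $O$ is the true set of critical steps in the window. By induction, the two processes stay within $\Delta/4$ of each other and make the same decisions. The event in Lemma 9 then implies
$$\Big|Y+\sum_{i\le N}\kappa_i\xi_i-z\Big|\le2e^{-L},\tag{A.2}$$
where $Y$ is the final reference value of $\chi w+(1-\chi)f$. It suffices to bound, for the reference process and its own coefficients $\kappa_i$, the probability that (A.2) holds and $S$ is a separated set of good blocks.

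The *summary* of a block consists of its pattern, whether it contains a kick, its linear part, and the rounded reference state at its end. The summaries determine $Y$ and all the $\kappa_i$. Each summary, and each $\xi_i$, is a function of the earlier summaries and of that block's pairs. So, given all summaries, the $\xi_i$ are independent. Let $\pi_i$ be the supremum of the conditional probability that $\xi_i$ lies in an interval of length $8^{-m}$. It depends only on the summaries of block $i$ and of the blocks earlier in time.

We use the lacunary case of the Littlewood–Offord argument. Condition also on the $\xi_i$ with $i\notin S$, and reveal the others in decreasing order of $\kappa_i$. By separation, (A.2) confines each in turn to an interval of length $8^{-m}$. So its conditional probability is at most $\prod_{i\in S}\pi_i$.

Given the earlier summaries and a typical pattern, the reference mediator's path in a block without kicks is determined. There are at most $3/\delta$ rounded end positions for agent $1$. If the pattern has $j\le2m/M$ meetings $\{1,2\}$, the linear part is determined by which of these are moves and by the numbers of moves between them. This leaves at most
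$$2^j\binom{m+j+1}{j+1}\le1/\delta$$
possibilities, since $M$ is large. For each such summary, Lemma 7(i) bounds by $\delta^4$ the probability that it occurs with $\xi_i$ in a given interval of length $8^{-m}$. Therefore
$$\mathbb E\big[\pi_i\mathbf 1_{\{i\text{ good}\}}\,\big|\,\text{earlier summaries}\big]\le3\delta^2\le\delta .$$

Successive conditioning bounds the probability for our fixed choice by $\delta^{|S|}\le\exp(-cL\ell^{-2})$. Summing over all choices and adding the exceptional events gives
$$\exp\big(CL\ell^{-3}-cL\ell^{-2}\big)+r^{-C}e^{-cB}+e^{-L}\le e^{-L\ell^{-7}}$$
for small $r$, since $L\ge1/r$. This proves Lemma 9. ∎
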